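# Splitting Moment Bounds For Piecewise Linear Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the tight upper bound on $E[\max(\ell_1(X),\dots,\ell_n(X))]$, where the $\ell_j$ are affine and $X\in\mathbb R^d$ has unrestricted support and $N$ known polynomial moments, counting total mass. We ask when this bound is always a signed sum of the bounds for at most $N$ of its own pieces, with coefficients independent of the moment values. Assume that the space of moment functions contains the affine functions and is spanned by strongly convex polynomials. Then this happens in **exactly two cases**: weak Chebyshev systems on the line, and second moments that form a Jordan algebra. Otherwise the number of pieces needed can be arbitrarily large, even for $N=4$. We apply the results to option portfolios.

## 1 Introduction

Given the mean $\mu$ and the variance $\sigma^2$ of a random variable $X$, the bound of Scarf [17] and Lo [10] for a function with two linear pieces is:

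$$\sup E[\max(0,X-K)]=\tfrac12\Big(\mu-K+\sqrt{(\mu-K)^2+\sigma^2}\Big).\tag{1}$$

Natarajan and Zhou [14] found the closed form for three pieces. They also observed that pricing a strangle by adding two bounds of type (1) is not tight. No linear combination of such bounds can repair this, since (1) is smooth in $(\mu,\sigma)$ and their bound is not.

Does a fourth piece require something new again? It does not. We show that the mean-variance bound for $n\ge3$ pieces is a sum of $n-2$ Natarajan–Zhou bounds minus $n-3$ Scarf bounds, with the same terms for every $(\mu,\sigma)$. Three is also the number of moment constraints. This leads to our main question: for which sets of $N$ moments does every bound split into bounds for at most $N$ pieces?

For a general number of pieces, the usual approach is to solve a semidefinite program for the given moment values (cf. Bertsimas and Popescu [2]). Rogosinski's theorem [16] on distributions with $N$ atoms shows that the bound is always the *maximum* of its $N$-piece bounds. The maximizing pieces change with the moments, however, and we know of no earlier study of identities with fixed coefficients.

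Under Assumption 1 below, Theorem 1 answers the question completely. The splitting holds for the first $2k$ moments of one variable, and for the mean and covariance of any number of variables. It fails for the moments up to order four of two variables. It also fails for the mean and covariance of three variables when one covariance is unknown. Theorem 2 shows that the number of pieces needed is not bounded in terms of $N$.

Our sufficiency proof adapts known tools. These are the short inclusion-exclusion identities that Naiman and Wynn [11, 12] developed for balls and polyhedra, Dudley's shattering argument [5], and Jensen's description of matrix spaces closed under inversion [8] (see also [3]). Most of the work lies in the converse. Its geometric precedents concern homothets of a convex body in $\mathbb R^3$: many can pass through four points (Icking, Klein, Lê and Ma [7]), and their Vapnik–Chervonenkis dimension is unbounded (Naszódi and Taschuk [13]). Theorem 2 borrows from [13] the idea of perturbing a paraboloid.

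## 2 A Splitting Theorem For Moment Bounds

Let $V$ be the linear space of polynomials on $\mathbb R^d$ whose expectations are known, with $N=\dim V<\infty$. A function $g$ is strongly convex if $\nabla^2g\succeq cI$ everywhere for some $c>0$.

**Assumption 1** *The space $V$ contains the affine functions and is spanned by its strongly convex members.*

This covers all moments up to an even order, all marginal moments up to an even order, and the means together with any second moments that include the variances. Let $U$ be the interior of the cone of strongly convex members of $V$. It is nonempty by the assumption.

A moment vector is a linear functional $m$ on $V$ with $m(1)=1$. An example is the evaluation $\delta_x$ at a point $x$. Let $M$ be the set of moment vectors with $m(p)>0$ for all nonzero $p\ge0$ in $V$. These are the interior points of the set of attainable moment vectors.

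For affine pieces $\ell_j(x)=a_j\cdot x+b_j$, $j\in[n]=\{1,\dots,n\}$, and nonempty $T\subseteq[n]$, put

$$C_T=\{g\in V:\ g\ge\ell_j\text{ for all }j\in T\}.$$

For $m\in M$, strong duality (cf. Isii [6]) gives:

$$Z_T(m):=\sup_{X\sim m}E\big[\max_{j\in T}\ell_j(X)\big]=\min_{g\in C_T}m(g).\tag{2}$$

We record three consequences.

- The function $Z_T$ is finite and concave on $M$, hence continuous.
- The sets $C_T\cap\{g:m(g)\le t\}$ are compact, and they are bounded locally uniformly in $m$. So if the dual solution at $m_0$ is unique, the dual solutions at $m$ converge to it as $m\to m_0$.
- Helly's theorem, applied in the $(N-1)$-dimensional affine space $\{g:m(g)=t\}$, gives

$$Z_T=\max\{Z_R:\ R\subseteq T,\ 1\le|R|\le N\}.\tag{3}$$

Define the **depth** $r(V)$ as the least $r$ such that every finite list of pieces admits an identity

$$Z_{[n]}(m)=\sum_{T\subseteq[n],\ 1\le|T|\le r}c_T\,Z_T(m)\qquad\text{for all }m\in M.\tag{4}$$

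The real coefficients $c_T$ may depend on the pieces, but not on $m$.

**Theorem 1** *Under Assumption 1, $N\le r(V)<\infty$. Moreover, $r(V)=N$ if and only if one of the following holds.*

**(a) Chebyshev case.** *$d=1$, and every member of $V$ has at most $N-1$ sign changes.*

**(b) Jordan case.** *$V=\{x^{\top}Ax+u\cdot x+c:\ A\in L,\ u\in\mathbb R^d,\ c\in\mathbb R\}$, where $L$ is a linear space of symmetric matrices such that*

$$AP^{-1}A\in L\quad\text{for all }A\in L\text{ and all positive definite }P\in L.$$

*In (b) it suffices to check one positive definite $P\in L$. In both cases the $c_T$ can be taken to be integers.*

**Theorem 2** *For every $k\ge1$ there is a strongly convex polynomial $g$ on $\mathbb R^2$ such that $V=\operatorname{span}\{1,x_1,x_2,g\}$ has $r(V)\ge4+k$.*

The proofs rest on three lemmas. The first bounds the depth from above, the second bounds it from below, and the third extracts an algebraic condition from $r(V)=N$.

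The *pattern* of $g\in V$ is the set $\{j:\ell_j\le g\}$. A list of pieces is *shattered* if every subset of $[n]$ is a pattern.

**Lemma 1** *If no list of $r+1$ pieces is shattered, then (4) holds with integer coefficients.*

**Proof:** We first show that

$$\sum_Tc_T\mathbf 1_{C_T}=0\quad\Longrightarrow\quad\sum_Tc_TZ_T=0.\tag{5}$$

The Euler characteristic is a linear functional on the span of the indicators of compact convex sets, equal to $1$ on each nonempty one [1, Section I.7]. Apply it to the sets $C_T\cap\{g:m(g)\le t\}$. This gives $\sum c_T\mathbf 1[Z_T(m)\le t]=0$ for all $t$. So the signed measure with mass $c_T$ at $Z_T(m)$ vanishes, and so does its first moment.

Now let $n>r$. Some $D\subseteq[n]$ is not a pattern. It is nonempty, since $-g$ has the empty pattern for $g\in U$. Thus

$$0=\prod_{j\in D}\mathbf 1_{C_{\{j\}}}\prod_{j\notin D}\big(1-\mathbf 1_{C_{\{j\}}}\big)=\sum_{T\supseteq D}(-1)^{|T\setminus D|}\mathbf 1_{C_T}.$$

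By (5), $Z_{[n]}$ is an integer combination of bounds for proper sublists. Induction on $n$ completes the proof. ■

For $g\in U$ and $\varphi\in V$, write

$$\beta_a(g)=\min_x\,(g(x)-a\cdot x),\qquad \Gamma_g\varphi=\nabla\varphi^{\top}(\nabla^2g)^{-1}\nabla\varphi .$$

The minimizer $x$ solves $\nabla g(x)=a$ and depends analytically on $(g,a)$. Replacing $g$ by $g+\varphi$ moves it by $-(\nabla^2g(x))^{-1}\nabla\varphi(x)$ to first order, and

$$\beta_a(g+\varphi)=\beta_a(g)+\varphi(x)-\tfrac12\Gamma_g\varphi(x)+O(\|\varphi\|^3).\tag{6}$$

Let $B=[N]$. Call $g\in U$ a **corner** if $\ell_1,\dots,\ell_N$ are tangent to $g$ at points $x_1,\dots,x_N$ whose evaluations $\delta_{x_i}$ are linearly independent on $V$. By (6), a corner is a nonsingular solution of the equations $\beta_{a_i}(g)=b_i$, $i\in B$. The parabola tangent to three lines in [14] is an example.

**Lemma 2** *Let $n\ge N$. Suppose that a list of $n$ pieces has, for each $J\subseteq[n]\setminus B$, a corner $g_J$ with*

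$$\min(g_J-\ell_j)>0\ \text{ for }j\in J,\qquad \min(g_J-\ell_j)<0\ \text{ for }j\notin B\cup J.$$

*Then $r(V)\ge n$.*

**Proof:** By the implicit function theorem, the hypothesis persists on a ball $\Omega$ of lists, with each $g_J$ an analytic and semialgebraic function of the list.

We use standard facts on semialgebraic sets [4]. They are closed under first order definitions, so all the exceptional sets below are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. The boundary of a semialgebraic set has empty interior, as does the set where a semialgebraic function is not smooth. We call a property *generic* if it fails only on a semialgebraic subset of $\Omega$ with empty interior.

Fix $J$ and write $g=g_J$. We claim that for a generic list,

$$\sum_Tc_TZ_T=0\text{ on }M\quad\Longrightarrow\quad\sum_{B\subseteq T\subseteq B\cup J}c_T=0.\tag{7}$$

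Applied to every $J$, this gives $c_{B\cup J}=0$ by induction on $|J|$. In particular $c_{[n]}=0$, which rules out (4) with $r<n$. To prove (7), we find a point at which only the terms with $B\subseteq T\subseteq B\cup J$ fail to be $C^2$.

*Step 1: A singularity of $Z_B$.*

Let $q\in V$ vanish at $x_1,\dots,x_{N-1}$, with $q(x_N)=1$. Let $H$ be the hyperplane of moment vectors with $m(q)=0$. Let $F$ be the relative interior of the simplex with vertices $\delta_{x_1},\dots,\delta_{x_{N-1}}$. It is an open subset of $H$.

Generically $\nabla q(x_1)\ne0$. To see this, *slide* $x_1$ to a nearby point $y$, that is, replace $\ell_1$ by the tangent to $g$ at $y$. The corner stays the same. Let $q_1,q_2$ be a basis of the members of $V$ vanishing at $x_2,\dots,x_{N-1}$. The new $q$ is a nonzero multiple of $q_2(y)q_1-q_1(y)q_2$, whose gradient at $y$ is $(q_2\nabla q_1-q_1\nabla q_2)(y)$. This vanishes on no open set, because $q_1/q_2$ is not constant.

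Assume from now on that $\nabla q(x_1)\ne0$. Then only $0\in V$ vanishes together with its gradient at $x_1,\dots,x_{N-1}$. Applied to nonnegative polynomials, this shows $F\subseteq M$.

If $m\in M$ is a convex combination of $\delta_{x_1},\dots,\delta_{x_N}$, the corresponding distribution shows that $Z_B(m)=m(g)$. If $m\in F$, every dual solution touches $\ell_i$ at $x_i$ for all $i<N$. Hence $g$ is the unique dual solution for $B$ on $F$.

Fix $m_0\in F$. For $m$ near $m_0$ with $m(q)\ge0$, we have just seen that $Z_B(m)=m(g)$. For the other side, raise $\ell_N$ by a small $t>0$. By (6), the corner becomes $g_t=g+tq+O(t^2)$, and $g_t\in C_B$. Taking $t=-\varepsilon m(q)$ with a small fixed $\varepsilon>0$ gives

$$Z_B(m)\le m(g)-\tfrac{\varepsilon}{2}\,m(q)^2\qquad\text{for $m$ near $m_0$ with }m(q)<0.$$

So $Z_B$ is not $C^2$ in any neighborhood of $m_0$.

*Step 2: Sets $T$ that do not contain $B$.*

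Let $E_T\subseteq M$ consist of the points that have no neighborhood on which $Z_T$ is $C^2$, together with the boundary points of the sets $\{Z_T=Z_{T'}\}$ for nonempty $T'\subseteq T$. It is closed in $M$ and semialgebraic, with empty interior. So it contains an open piece of only finitely many hyperplanes.

Choose $i\in B\setminus T$. The set $E_T$ does not depend on $\ell_i$. But arbitrarily small changes of $\ell_i$ alone produce infinitely many hyperplanes $H$:

- If $i<N$, slide $x_i$ to $y$. Then $H$ contains $\delta_y$, and finitely many nonzero polynomials cannot have zero sets that cover an open set of points $y$.
- If $i=N$, raise $\ell_N$ by $t$. The contact point $x_1(t)$ satisfies $\frac{d}{dt}q(x_1(t))=-\Gamma_gq(x_1)\ne0$ at $t=0$. So $H$ moves continuously and is not constant.

Thus generically $E_T\cap H$ is nowhere dense in $H$, for every nonempty $T\not\supseteq B$. Fix $m_0\in F$ outside all these sets $E_T$.

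*Step 3: Sets with $B\subseteq T\subseteq B\cup J$.*

For $m$ near $m_0$, the dual solutions for $B$ are near $g$. They therefore dominate $\ell_j$ for all $j\in J$. Hence $Z_T=Z_B$ near $m_0$.

*Step 4: The remaining sets $T\supseteq B$.*

For $h\in V$, let $\Lambda(h)\subseteq\mathbb R^{d+1}$ be the set of affine functions below $h$. Generically, no $h$ has $N+1$ of the pieces on the boundary $\partial\Lambda(h)$. Indeed, such $(N+1)$-tuples form a semialgebraic set of dimension at most $N+(N+1)d<(N+1)(d+1)$.

Let $T\supseteq B$ with $T\not\subseteq B\cup J$. Then $g\notin C_T$, so the uniqueness in Step 1 gives $Z_T(m_0)>Z_B(m_0)$. Let $h$ be a dual solution for $T$ at $m_0$, and let

$$W=\{j\in T:\ \ell_j\in\partial\Lambda(h)\},\qquad |W|\le N.$$

We show that $Z_T=Z_W$ near $m_0$.

By (3) and continuity, $Z_T$ is locally the maximum of those $Z_R$ with $R\subseteq T$, $|R|\le N$ and $Z_R(m_0)=Z_T(m_0)$. Such an $R$ is not $B$, so it does not contain $B$. Let $R'\subseteq R$ be a minimal nonempty set with the same value at $m_0$. Since $m_0\notin E_R$, we have $Z_R=Z_{R'}$ near $m_0$. It remains to check that $R'\subseteq W$.

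Suppose that $j\in R'$ and $\ell_j$ is interior to $\Lambda(h)$. If $R'=\{j\}$, then $h-\varepsilon\in C_{R'}$ for small $\varepsilon>0$, contradicting $Z_{R'}(m_0)=m_0(h)$. Otherwise let $h'$ be a dual solution for $R'\setminus\{j\}$, so that $m_0(h')<m_0(h)$. Pick $i\in R'\setminus\{j\}$. For small $\varepsilon>0$ we have $h\ge\ell_j+\frac{\varepsilon}{1-\varepsilon}(\ell_j-\ell_i)$, while $h'\ge\ell_i$. Hence $(1-\varepsilon)h+\varepsilon h'\in C_{R'}$, which gives the same contradiction.

So $Z_T=Z_W$ near $m_0$. Since $|W|\le N$ and $Z_W(m_0)>Z_B(m_0)$, the set $W$ does not contain $B$. By Step 2, $Z_T$ is $C^2$ near $m_0$.

In summary, near $m_0$ the sum $\sum c_TZ_T$ equals $\big(\sum_{B\subseteq T\subseteq B\cup J}c_T\big)Z_B$ plus a $C^2$ function. Step 1 now gives (7). ■

**Lemma 3** *Suppose $r(V)=N$. For all $g\in U$ and $q\in V$, the function $\Gamma_gq$ agrees on the real zero set of $q$ with a member of $V$.*

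**Proof:** Suppose not. Choose zeros $x_1,\dots,x_{s-1}$ of $q$ whose evaluations form a basis of the span of the evaluations at all its zeros. Interpolate $\Gamma_gq$ at these points by a member of $V$. The interpolant differs from $\Gamma_gq$ at some further zero $x_s$. Hence there are $\lambda_1,\dots,\lambda_s$, with $\lambda_s=1$, such that

$$\sum_j\lambda_j\delta_{x_j}=0\ \text{ on }V,\qquad \Phi(q)\ne0,\quad\text{where }\Phi(\varphi)=\sum_j\lambda_j\Gamma_g\varphi(x_j).$$

So $\Phi$ is a nonzero quadratic form on the space $Q$ of members of $V$ vanishing at the chosen points.

If $\dim Q\ge2$, the hyperplanes $\{\varphi\in Q:\varphi(y)=0\}$ take infinitely many values as $y$ varies. The form $\Phi$ vanishes identically on at most two of them. We can therefore add a point, with coefficient $\lambda=0$, that lowers $\dim Q$ by one and keeps $\Phi$ nonzero. Repeating this, we reach $N$ points such that the $\delta_{x_j}$, $j\ne s$, are independent and $Q=\mathbb R\bar q$ with $\Phi(\bar q)\ne0$.

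Put $a_j=\nabla g(x_j)$. Holding $\beta_{a_j}$ fixed for all $j\ne s$ defines an analytic curve $g_t=g+t\bar q+O(t^2)$ in $U$. Summing (6) with the weights $\lambda_j$ gives

$$\beta_{a_s}(g_t)=\beta_{a_s}(g)-\tfrac12\Phi(\bar q)\,t^2+O(t^3).$$

This function takes the same value at some small $t_1<0<t_2$, with nonzero derivative at both. So $g_{t_1}$ and $g_{t_2}$ are distinct corners for the same $N$ pieces.

One of these corners exceeds the other at some point. Let $\ell_{N+1}$ be its tangent there, lowered slightly. Lemma 2 gives $r(V)\ge N+1$, a contradiction. ■

**Proof of Theorem 1:**

*General bounds.* The sets $\Lambda(h)$, $h\in V$, form a semialgebraic family. Every such family has finite Vapnik–Chervonenkis dimension [9], so Lemma 1 gives $r(V)<\infty$. Any $g\in U$ is a corner for its tangents at $N$ points with independent evaluations. So Lemma 2 with $n=N$ gives $r(V)\ge N$.

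*Sufficiency of (a).* Suppose that $N+1$ pieces are shattered. Their slopes must be distinct, say $a_1<\dots<a_{N+1}$. Let $g$ have the even indices as its pattern, and $h$ the odd ones. For even $j$, choose $y_j$ with

$$h(y_j)<\ell_j(y_j)\le g(y_j).$$

For odd $j$, do the same with $g$ and $h$ exchanged. At $y_j$, the piece $\ell_j$ strictly exceeds its neighbors, so $y_1<\dots<y_{N+1}$. Then $g-h$ has $N$ sign changes, contrary to (a). Lemma 1 applies with $r=N$.

*Sufficiency of (b).* Assume the condition for one $P$. After a linear change of variables, $P=I$ and $L$ is closed under squaring. By polarization, $L$ contains all powers of its members. By the Cayley–Hamilton theorem, it contains their inverses when these exist (cf. [8]). So for $g=\frac12x^\top Ax+u\cdot x+c\in V$ with $A\succ0$, the Legendre transform

$$g^*(a)=-\beta_a(g)=\tfrac12(a-u)^\top A^{-1}(a-u)-c$$

again lies in $V$.

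Given $N+1$ pieces, choose $\lambda\ne0$ with $\sum\lambda_j\delta_{a_j}=0$ on $V$ and $\sum\lambda_jb_j\le0$. Since $\sum\lambda_j=0$, the $\lambda_j$ take both signs. Suppose that $\{j:\lambda_j\le0\}$ is the pattern of $g$. Then $A\succeq0$, and adding $\varepsilon|x|^2$ makes $A\succ0$ without changing the pattern. The pattern forces $\sum\lambda_j\min(g-\ell_j)<0$. However,

$$\sum_j\lambda_j\min(g-\ell_j)=-\sum_j\lambda_j\big(g^*(a_j)+b_j\big)=-\sum_j\lambda_jb_j\ge0 .$$

So the list is not shattered, and Lemma 1 applies with $r=N$.

*Necessity for $d=1$.* If $N=3$, each member of $V$ is affine, strictly convex or strictly concave, so (a) holds. Let $N\ge4$ and $r(V)=N$, and suppose that some $q\in V$ has $N$ sign changes. After adding a small constant, $q$ has $N$ simple zeros $x_1,\dots,x_N$.

Choose $\varphi_1,\varphi_2\in V$ with independent second derivatives. The linear forms $g\mapsto g''(x)$ and $g\mapsto g''(y)$ can be proportional only on the proper algebraic set

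$$\varphi_1''(x)\varphi_2''(y)=\varphi_2''(x)\varphi_1''(y).$$

Adding small affine functions to $q$ moves any two of its simple zeros independently. So we may assume that the $N$ forms $g\mapsto g''(x_j)$ are pairwise non-proportional.

The evaluations $\delta_{x_j}$ all annihilate $q$. Hence $\sum\lambda_j\delta_{x_j}=0$ for some $\lambda\ne0$, and Lemma 3 gives

$$\sum_j\frac{\lambda_j\,q'(x_j)^2}{g''(x_j)}=0\qquad\text{for all }g\in U.$$

As rational functions of $g$, the terms have poles on different hyperplanes. Every numerator must therefore vanish, a contradiction.

*Necessity for $d\ge2$.* Let $r(V)=N$ and $g\in U$. Apply Lemma 3 to $q(x)=e\cdot x-s$ with $e\ne0$. It shows that $e^\top(\nabla^2g)^{-1}e$ is a polynomial on each hyperplane $e\cdot x=s$. This polynomial is bounded by strong convexity, hence constant. Thus

$$e^\top(\nabla^2g(x))^{-1}e=\kappa_e(e\cdot x)$$

for a bounded smooth function $\kappa_e$. For linearly independent $e$ and $f$, the parallelogram law gives

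$$\kappa_{e+f}(s+t)+\kappa_{e-f}(s-t)=2\kappa_e(s)+2\kappa_f(t)\qquad\text{for all }s,t.$$

Applying $\partial_s\partial_t$, we get $\kappa_{e+f}''(s+t)=\kappa_{e-f}''(s-t)$. So $\kappa_{e+f}''$ is constant, and $\kappa_{e+f}$ is constant because it is bounded. As $d\ge2$, every nonzero vector has the form $e+f$. Hence $\nabla^2g$ is constant.

Since $U$ spans $V$, the space $V$ has the form in (b) for some linear space $L$. Let $A,P\in L$ be positive definite. Apply Lemma 3 to $g=\frac12x^\top Px$ and $q=\frac12(x^\top Ax-1)$. For some $A'\in L$, $u$ and $c$,

$$x^\top AP^{-1}Ax=x^\top A'x+u\cdot x+c\qquad\text{whenever }x^\top Ax=1.$$

Comparing $x$ with $-x$ gives $u=0$. By homogeneity, $AP^{-1}A=A'+cA\in L$. For general $A\in L$, apply this to $A+tP$ with $t$ large. This proves (b). ■

**Proof of Theorem 2:**

Let $n=4+k$. Take distinct unit vectors $a_1,\dots,a_n\in\mathbb R^2$ and put $\ell_j(x)=a_j\cdot x$. Take distinct radii $\rho_J>0$ for $J\subseteq\{5,\dots,n\}$. We construct $g$ so that the functions

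$$g_J=(g+\tfrac12\rho_J^2)/\rho_J$$

satisfy Lemma 2. For $g=\frac12|x|^2$, every $\ell_j$ is tangent to every $g_J$, at the point $y_{jJ}=\rho_Ja_j$. These $\nu=n2^k$ points are distinct.

The polynomial $\Pi(x)=\prod_{j,J}|x-y_{jJ}|^2$ has leading form $|x|^{2\nu}$, so $\nabla^2\Pi\succeq(|x|^{2\nu-2}-C)I$ for some $C>0$. Put $\bar g=\frac12|x|^2+\Pi/(2C)$. It has the same values and gradients as $\frac12|x|^2$ at the $y_{jJ}$, and

$$\nabla^2\bar g\succeq c\,(1+|x|^{2\nu-2})I\qquad\text{for some }c>0.$$

Every polynomial of degree at most $2\nu$ near $\bar g$ is therefore strongly convex.

In degree $2\nu$, values and gradients at $\nu$ distinct points can be prescribed freely. So, given points $x_{jJ}$ near $y_{jJ}$ and small numbers $\eta_{jJ}$, there is a $g$ near $\bar g$ such that $g_J-\ell_j$ attains its minimum $\eta_{jJ}$ at $x_{jJ}$. Choose $\eta_{jJ}$ zero for $j\le4$, positive for $j\in J$, and negative otherwise. Choose $x_{4J}=(\rho_J+\varepsilon)a_4$ with $\varepsilon>0$ small, and $x_{jJ}=y_{jJ}$ for $j\ne4$.

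The points $x_{1J},x_{2J},x_{3J}$ are not collinear. The function $g_J-\rho_J\in V$ vanishes at them and equals $\varepsilon$ at $x_{4J}$. So the four evaluations are independent, and $g_J$ is a corner. Lemma 2 gives $r(V)\ge n$. ■

## 3 An Application In Finance

Consider a portfolio of long calls and puts on one asset, with a common maturity and strikes $K_1<\dots<K_{n-1}$. Its payoff is the maximum of $n$ pieces with slopes $a_1<\dots<a_n$, where $\ell_j$ meets $\ell_{j+1}$ at $K_j$. Suppose that only the mean and variance of the terminal price are known. As in [14], we do not impose nonnegativity of the price. The splitting can then be read off from the strikes.

**Proposition 1** *Let $n\ge3$, and let $i\in\{2,\dots,n-1\}$ minimize $\theta_i=(K_i-K_{i-1})/(a_{i+1}-a_{i-1})$. For all $\mu$ and all $\sigma>0$,*

$$Z_{[n]}=Z_{[n]\setminus\{i\}}+Z_{\{i-1,i,i+1\}}-Z_{\{i-1,i+1\}}.\tag{8}$$

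*Applying this $n-3$ times expresses the tight bound as a sum of $n-2$ three-piece bounds minus $n-3$ two-piece bounds.*

**Proof:** By (5), it suffices to show that a quadratic $g$ which dominates $\ell_{i-1}$ and $\ell_{i+1}$, but not $\ell_i$, dominates all the other pieces. Such a $g$ is strictly convex. Put $s_j=\min(g-\ell_j)=-b_j-g^*(a_j)$.

The first divided differences of the $-b_j$ with respect to the $a_j$ are the strikes. So the second divided differences of the $s_j$ are $\theta_j-\gamma$, where $\gamma$ is the leading coefficient of $g^*$. Since $s_{i\pm1}\ge0>s_i$, we have $\theta_i>\gamma$. Then $\theta_j>\gamma$ for all $j$, and $s_j$ is convex in $a_j$. Hence $s_j\ge0$ for $j\ne i$.

After $\ell_i$ is deleted, each remaining piece is still maximal on an interval. So the step can be repeated with the new breakpoints. ■

For options on several assets, such as a call on the best of several baskets, only some correlations may be available. Padmanabhan, Natarajan and Murthy [15] study bounds in which covariances are known within disjoint blocks. These are exactly the correlation patterns of minimal depth.

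**Proposition 2** *Suppose that the means and variances of $d$ prices are known, together with the covariances along the edges of a graph $G$. Then $r(V)=N=1+2d+|E(G)|$ if and only if every connected component of $G$ is complete.*

**Proof:** Here $L$ consists of the symmetric matrices supported on the diagonal and the edges, and $I\in L$. If the components are complete, $L$ is closed under squaring. Otherwise there are edges $ij$ and $jk$, with $i\neq k$, such that $ik$ is not an edge. The adjacency matrix of these two edges lies in $L$, but its square does not. Apply Theorem 1. ■

**Numerical Example:** Take a put with strike 30 and calls with strikes 40 and 45. The four pieces are $30-x$, $0$, $x-40$ and $2x-85$. Since $\theta_2=5$ and $\theta_3=2.5$, equation (8) reads

$$Z_{1234}=Z_{124}+Z_{234}-Z_{24}.$$

Table 1 evaluates the right side for $\mu=40$ from (1) and the closed form in [14]. The last column adds the three separate option bounds.

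| $\sigma$ | $Z_{124}$ | $Z_{234}$ | $Z_{24}$ | Tight bound (8) | Option by option |
|---|---|---|---|---|---|
| 2 | 0.7016 | 1.0000 | 0.7016 | 1.0000 | 1.2916 |
| 4 | 2.2170 | 2.2250 | 2.2170 | 2.2250 | 3.0867 |
| 10 | 8.0417 | 7.8078 | 7.8078 | 8.0417 | 10.1612 |

Table 1: Bounds on the undiscounted expected payoff.

The subtracted term cancels $Z_{124}$ at low variance and $Z_{234}$ at high variance. This is how one fixed formula follows the changing extremal distribution.
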